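# Sharp Connectivity Thresholds for Local Direction-only Orientation Alignment without Landmarks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stationary agents in 3-dimensional space that measure directions to one another in their body frames can align their orientations if they form a leader-follower network started by a landmark or a triangle. This work determines how much connectivity can replace that structure. Consider $n\ge4$ agents, no four of them coplanar, with reciprocal measurements. We show that a distributed law aligns them locally if the sensing graph has edge connectivity greater than $\log_2 n$, or has algebraic connectivity greater than $2$, or if the network is infinitesimally bearing rigid and has more than $h(n)$ links. Here $h(n)\approx\frac n2\log_2n$ is the total number of ones in the binary expansions of $0,\dots,n-1$. The first two thresholds are exact when $n$ is a power of two, and the third is exact whenever $n-1$ is not a power of two. At the thresholds there is a one-parameter family of networks with identical measurements. Every deterministic protocol that is not given the positions, even a centralized one, fails on all but countably many of them. We also show that bipartite graphs cannot guarantee almost global alignment at all positions with no three agents collinear, whereas sufficiently good two-sided expanders determine the orientations uniquely at all such positions.

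## I. Introduction

Vehicles that cooperate in space need to agree on their coordinate axes, and often their only information about each other is a line of sight. Two agents that see each other learn their relative orientation up to a rotation about the line joining them. The missing angle must come from the rest of the network.

Tran, Ahn and Kim [1] recover it by ordering the agents. The first two observe common landmarks or a third agent, and every later agent follows two earlier ones. With $2n-3$ links, they obtain almost global alignment under explicit noncollinearity and noncoplanarity assumptions. The observers in [2], [3] use a similar ordering. For other graphs, Piovan et al. [4] studied orientation localizability, and conditions in terms of infinitesimal rigidity at a given configuration appear in [5], [6]. Sarlette and Lageman [7] analyzed the undirected gradient law in which each link compares one vector. They showed that three coplanar link directions around a triangle give a unique but degenerate solution. To our knowledge, no sharp connectivity threshold valid for all nondegenerate positions was known.

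In this work, we ask how far the graph class of [1] can be enlarged if the guarantee must still hold at *every* nondegenerate position. In particular, can bearing rigidity, or a fixed amount of connectivity, take the place of the landmarks and the ordering? Neither can, and we determine the exact requirement.

Our contributions are the following. First, we prove local alignment without landmarks above three thresholds (Theorem 1). They are edge connectivity $\log_2n$ when no two links are parallel, algebraic connectivity $2$, and $h(n)$ links for infinitesimally bearing rigid networks. In each case no agent may be collinear with two of its neighbors. Second, we prove that no protocol improves these thresholds for the values of $n$ given in the abstract, even when no four agents are coplanar (Theorem 3 and Corollary 1). Third, we characterize the graphs on which a static law using reciprocal pairs of directions works locally at all such noncollinear positions (Theorem 2). Finally, we show that the word "local" cannot be dropped from Theorem 1, and give a spectral condition for global uniqueness (Theorem 4).

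The proofs draw on earlier work outside control.

- Gallet et al. [8] characterized the graphs with flexible realizations on the sphere by examining boundary points of a complex configuration curve. We use the same idea. The sufficiency of having no matching cut is essentially their theorem applied to the line graph; see also [9, Lem. 4.11]. Our Lemma 3 is a link-by-link version, proved with the Bruhat–Tits tree.
- The counting bound in Lemma 1 goes back to Graham [10].
- The deformation in Section IV-B is the associated family of a skew parallelogram net [11], [12], and it is known to preserve the angles at each vertex [12, Prop. 2.18]. We prove that these nets can be put in general position, are then bearing rigid, and are extremal.

For the analogous extremal question on planar bar frameworks, Raz and Solymosi [13] obtained bounds of order $n\log n$ and roughly $n^{3/2}$. For direction networks our two bounds coincide.

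Section II states the problem. Sections III and IV give the sufficient conditions and the lower bounds, respectively. Section V works out an example, and Section VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

*Notation.* For $\omega\in\mathbb R^3$, the matrix $\omega^\wedge$ is defined by $\omega^\wedge v=\omega\times v$. We write $\mathbf I=(I,\dots,I)$ and multiply tuples of rotations componentwise. The space $\mathbb R^3$ is identified with the imaginary quaternions, with basis $\mathbf i,\mathbf j,\mathbf k$. Four or more points are in *general position* if no four are coplanar. In that case no three are collinear, and no two segments between them are parallel.

### A. Graph Theory

The sensing graph $\mathcal G=(\mathcal V,\mathcal E)$ is simple, undirected and connected. It has vertex set $\{1,\dots,n\}$ with $n\ge2$, and its edges are called *links*. The neighbors of $i$ form the set $\mathcal N_i$.

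A *cut* is a partition of $\mathcal V$ into nonempty sides $A,B$. Its links are the $e(A,B)$ links between the sides. It is a *matching cut* if no vertex lies on two of its links. The edge connectivity $\kappa(\mathcal G)$ is the minimum of $e(A,B)$. The algebraic connectivity $a(\mathcal G)$ is the second smallest Laplacian eigenvalue, and every cut satisfies the standard inequality
$$e(A,B)\ge a(\mathcal G)\,|A||B|/n. \tag{1}$$

Let $h(n)$ be the total number of ones in the binary expansions of $0,\dots,n-1$. For example, $h(2^N)=N2^{N-1}$.

**Lemma 1** (cf. [10]). If every edge of a loopless multigraph on $r$ vertices belongs to a matching cut, then the number of edges is at most $h(r)$ and at most $\frac r2\log_2r$.

*Proof.* See Appendix A. ∎

### B. Problem formulation

Agent $i$ has a fixed position $p_i\in\mathbb R^3$ and an orientation $R_i\in SO(3)$, with $\dot R_i=R_i\omega_i^\wedge$. Agent 1 is the leader and does not rotate. We use its frame as the reference, so $R_1=I$. For $j\in\mathcal N_i$, put
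$$b_{ij}=\frac{p_j-p_i}{\|p_j-p_i\|},\qquad b_{ij}^i=R_i^\top b_{ij}.$$

**Assumption 1.** On each link $ij$, agent $i$ measures $b_{ij}^i$, agent $j$ measures $b_{ji}^j$, and they can exchange these vectors. Each agent knows its own $\omega_i$. There are no landmarks.

**Assumption 2.** The positions are distinct, and no agent is collinear with two of its neighbors.

The network $(\mathcal G,p)$ is *infinitesimally bearing rigid* [14] if the equations
$$(x_j-x_i)\times b_{ij}=0,\qquad ij\in\mathcal E, \tag{2}$$
have only the solutions $x_i=\gamma p_i+x_0$ with $\gamma\in\mathbb R$ and $x_0\in\mathbb R^3$.

The lower bounds concern the following broad class of controllers.

**Definition 1.** A *protocol* is a deterministic causal rule that commands the followers' angular velocities or accelerations and produces a unique run from each initial state. It may use $\mathcal G$ and the entire history of all measurements in the network. It is not given $p$ or the orientations.

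Its *success set* $W(p)\subseteq\{I\}\times SO(3)^{n-1}$ consists of the initial orientations for which the run started at rest satisfies $R(t)\to\mathbf I$. The protocol aligns *locally* at $p$ if $W(p)$ is a neighborhood of $\mathbf I$, and *almost globally* if $W(p)$ has full Haar measure.

**Problem 1.** Under Assumptions 1 and 2, find the least connectivity, and for infinitesimally bearing rigid networks the least number of links, that guarantees local alignment at every general position.

## III. Orientation Alignment

### A. Error function and alignment law

Fix gains $k_{ij}=k_{ji}>0$ and $k_\omega>0$. Define
$$\Phi=\frac12\sum_{ij\in\mathcal E}k_{ij}\|b_{ij}^i+b_{ji}^j\|^2,\qquad e_i=\sum_{j\in\mathcal N_i}k_{ij}\,b_{ji}^j\times b_{ij}^i .$$
Each follower applies
$$\dot\omega_i=-k_\omega\omega_i-e_i. \tag{3}$$
This is the law of [1] with two-way links and without the landmark and virtual-neighbor terms. It is also a second-order version of the law in [7].

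The function $\Phi$ vanishes exactly when $(R_i^\top)_i$ belongs to
$$\mathcal Z=\{Q\in SO(3)^n:\ Q_1=I,\ \ Q_ib_{ij}=Q_jb_{ij}\ \text{ for all } ij\in\mathcal E\}.$$

**Lemma 2.** If $\mathbf I$ is isolated in $\mathcal Z$, then the equilibrium $(R,\omega)=(\mathbf I,0)$ of (3) is locally asymptotically stable.

*Proof.* See Appendix B. ∎

Isolation cannot be established by linearization. The linearized equations of $\mathcal Z$ are (2) with $x_1=0$, and they always have the nonzero solution $x_i=p_i-p_1$. We use the following structural result instead.

**Lemma 3.** Suppose that $\mathbf I$ is not isolated in $\mathcal Z$. Then $\mathcal V$ has a partition into at least two classes with the following properties, where a link is called *external* if it joins different classes.

(i) Every external link belongs to a cut whose sides are unions of classes, and in which any two links meeting a common class are parallel.

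(ii) If $(\mathcal G,p)$ is infinitesimally bearing rigid, then every link is external.

*Proof.* See Appendix C. ∎

### B. Stability analysis

**Theorem 1.** Suppose that Assumptions 1 and 2 hold, together with at least one of the following conditions:

(a) no two links are parallel, and $\kappa(\mathcal G)>\log_2n$;

(b) $\mathcal G$ has no matching cut, which is the case if $a(\mathcal G)>2$;

(c) $(\mathcal G,p)$ is infinitesimally bearing rigid, and $|\mathcal E|>h(n)$.

Then $(\mathbf I,0)$ is locally asymptotically stable under (3), for all positive gains.

*Proof.* By Lemma 2, it suffices to show that $\mathbf I$ is isolated in $\mathcal Z$. Suppose not, and take the partition of Lemma 3, with $r\ge2$ classes.

(a) Contract each class to a vertex, keeping only the external links. No two links are parallel, so Lemma 3(i) puts every edge of the resulting multigraph in a matching cut. By Lemma 1, its average degree is at most $\log_2r$. Some class is therefore joined to the rest of $\mathcal G$ by at most $\log_2r\le\log_2n$ links, a contradiction.

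(b) By Assumption 2, two links at the same agent are not parallel. Hence the cuts of Lemma 3(i) are matching cuts of $\mathcal G$. At least one exists because $\mathcal G$ is connected, a contradiction. For the spectral condition, a matching cut with $|A|\le|B|$ has $e(A,B)\le|A|$, so (1) gives $a(\mathcal G)\le n/|B|\le2$.

(c) By Lemma 3(ii) and the argument in (b), every link belongs to a matching cut of $\mathcal G$. Lemma 1 gives $|\mathcal E|\le h(n)$, a contradiction. ∎

**Remark 1.** The sensing graphs of [1] satisfy (b). A matching cut cannot split the triangle $\{1,2,3\}$, and each later agent must then lie on the same side as its two predecessors. Theorem 1 covers many more graphs, but it uses two-way communication, asks for noncollinearity of all pairs of neighbors, and is local.

Condition (b) is also necessary for laws of the same type as (3). Call a law *static and reciprocal* if it has the form
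$$\dot\omega_i=f_i\big(\omega_i,(b_{ij}^i,b_{ji}^j)_{j\in\mathcal N_i}\big),$$
where the functions $f_i$ are locally Lipschitz and do not depend on $p$.

**Theorem 2.** There is a static reciprocal law for which $(\mathbf I,0)$ is a locally asymptotically stable equilibrium at every $p$ satisfying Assumption 2 if and only if $\mathcal G$ has no matching cut.

*Proof.* Sufficiency is Theorem 1(b). Conversely, suppose that such a law exists and that $(A,B)$ is a matching cut with $1\in A$. Place $A$ on the lower rim of a vertical circular cylinder and $B$ on the upper rim, at distinct points, so that all links of the cut are vertical. No three agents are collinear.

Let $T$ be any rotation about the vertical axis. Set $R_i=I$ on $A$, $R_i=T$ on $B$, and $\omega=0$. Since $T$ fixes the directions of the cut links, the arguments of $f_i$ for $i\in A$ are those of the aligned state at $p$. For $i\in B$, they are those of the aligned state at the positions $(T^\top p_j)_j$. Both aligned states are equilibria, so all $f_i$ vanish. Thus $(\mathbf I,0)$ is a limit of other equilibria and is not asymptotically stable. ∎

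Deciding whether a graph has a matching cut is NP-complete [15]. Recognizing the graphs of Theorem 2 is therefore coNP-complete.

## IV. Lower Bounds for Arbitrary Protocols

### A. Indistinguishable networks

**Lemma 4.** Let $p,p'$ have link directions $b_{ij},b'_{ij}$. Suppose that $Q\in SO(3)^n$ satisfies $Q_1=I$, $Q\ne\mathbf I$, and $b'_{ij}=Q_ib_{ij}$ for all $i$ and all $j\in\mathcal N_i$. Then, for every protocol, $QW(p)\cap W(p')=\emptyset$.

*Proof.* Let $R(t)$ be a run at $p$. The trajectory $QR(t)$ has the same body angular velocities. At $p'$ it also gives the same measurements, because $(Q_iR_i)^\top b'_{ij}=R_i^\top b_{ij}$. It is therefore the run at $p'$ from $QR(0)$. If $R(t)\to\mathbf I$, then $QR(t)\to Q\neq\mathbf I$. ∎

### B. Hypercube networks

Let $n\ge4$ and $N=\lceil\log_2n\rceil$. Identify agent $i$ with the set $S\subseteq\{1,\dots,N\}$ for which $i-1=\sum_{k\in S}2^{k-1}$. The leader is the empty set. Let $\mathcal H_n$ join two agents when their sets differ in one element.

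Every subset of an agent's set is again an agent. Hence $\mathcal H_n$ is connected and has $h(n)$ links. For $n=2^N$ it is the hypercube, which has $\kappa=N$ and $a=2$.

*1) Construction.* We follow [11], [12] and include the details. Consider polynomials $F=\sum_r a_r\lambda^r$ with quaternion coefficients and a commuting variable $\lambda$. For a quaternion $q$, put $F(q)=\sum_ra_rq^r$.

Let $\Omega$ be the open set of tuples of quaternions $(q_1,\dots,q_N)$ such that no $q_k$ equals $1$ and the real polynomials
$$\chi_k(\lambda)=\lambda^2-2\lambda\operatorname{Re}q_k+|q_k|^2$$
are pairwise distinct.

**Lemma 5.** For each tuple in $\Omega$ and each $S\subseteq\{1,\dots,N\}$, there is a unique monic polynomial $F_S$ of degree $|S|$ that vanishes at $q_k$ for all $k\in S$. For $k\notin S$, the quaternion $c=F_S(q_k)$ is nonzero, and
$$F_{S\cup\{k\}}=(\lambda-q_{S,k})F_S,\qquad q_{S,k}=c\,q_k\,c^{-1}. \tag{4}$$

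*Proof.* See Appendix D. ∎

For real $\lambda$ at which no $\chi_k$ vanishes, define rotations and positions by
$$U_S(\lambda)x=F_S(\lambda)^{-1}xF_S(\lambda),\qquad p_S(\lambda)=\operatorname{Im}\big(F_S(\lambda)^{-1}F_S'(\lambda)\big).$$
The second expression is known as the Sym formula.

Put $T=S\cup\{k\}$ and $y_{S,k}=\operatorname{Im}q_{S,k}$. Differentiating (4) gives
$$F_T^{-1}F_T'=F_S^{-1}F_S'+F_S^{-1}(\lambda-q_{S,k})^{-1}F_S .$$
The imaginary part of $(\lambda-q_{S,k})^{-1}$ is $y_{S,k}/\chi_k(\lambda)$, and $y_{S,k}$ commutes with $\lambda-q_{S,k}$. Consequently,
$$p_T-p_S=\frac{U_S\,y_{S,k}}{\chi_k(\lambda)}=\frac{U_T\,y_{S,k}}{\chi_k(\lambda)}. \tag{5}$$

Suppose that no $q_k$ is real. Then $y_{S,k}\ne0$, and $\chi_k>0$ on $\mathbb R$. By (5), if the agents have orientations $U(\lambda)$, the two directions measured on this link are $\pm y_{S,k}/\|y_{S,k}\|$, independently of $\lambda$. On the other hand, (4) shows that $U_S^\top U_T$ is the rotation about $y_{S,k}$ through the angle
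$$\theta_k(\lambda)=2\operatorname{arccot}\frac{\lambda-\operatorname{Re}q_k}{\|\operatorname{Im}q_k\|}. \tag{6}$$
This angle decreases strictly from $2\pi$ to $0$.

*2) Nondegeneracy and the lower bound.*

**Lemma 6.** There is a tuple in $\Omega$, with no $q_k$ real, such that the $2^N$ points $p_S(\lambda)$ are in general position for all but finitely many real $\lambda$.

*Proof.* See Appendix E. ∎

**Theorem 3.** For every $n\ge4$, there are positions $p(\lambda)$ and orientations $U(\lambda)$ on $\mathcal H_n$, analytic in $\lambda\in\mathbb R$ and with the leader's orientation equal to $I$, such that:

(i) All measured directions are independent of $\lambda$. The relative orientation of every pair of neighbors takes all but one of the values permitted by their own two measurements.

(ii) For all but finitely many $\lambda$, the agents are in general position. If $n-1$ is not a power of two, the network is also infinitesimally bearing rigid at these values.

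(iii) For every protocol and all but countably many $\lambda$, the success set $W(p(\lambda))$ contains no set of positive measure. In particular, the protocol does not align locally at $p(\lambda)$.

*Proof.* Use the tuple of Lemma 6. Part (i) follows from (5) and (6).

For (ii), it remains to prove rigidity. Let $x$ solve (2), and write $x_j-x_i=\tau_{ij}(p_j-p_i)$. The four side vectors of a noncoplanar quadrilateral satisfy only one linear relation up to scale, namely that their sum is zero. Hence $\tau$ is constant on each 4-cycle.

If $l\in S$, the link from $S$ to $S\cup\{k\}$ shares a 4-cycle with the link obtained by deleting $l$ from both ends. By induction, it has the same value of $\tau$ as the link from $\emptyset$ to $\{k\}$. Now let $\{k\}$ be an agent with $k\ge2$. Since $n-1$ is not a power of two, we have $2^{k-1}+1\le n-1$. Thus $\emptyset,\{1\},\{1,k\},\{k\}$ is a 4-cycle of $\mathcal H_n$. It follows that $\tau$ is constant on all links, and so $x_i=\tau p_i+x_0$.

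For (iii), let $\lambda\neq\mu$. The tuple $Q=U(\lambda)U(\mu)^\top$ maps the link directions at $p(\mu)$ to those at $p(\lambda)$, and $Q\ne\mathbf I$ by (6). By Lemma 4, the sets
$$U(\lambda)^\top W(p(\lambda)),\qquad\lambda\in\mathbb R,$$
are pairwise disjoint. Haar measure is finite and translation invariant, so only countably many of the sets $W(p(\lambda))$ contain a set of positive measure. ∎

Together, Theorems 1 and 3 answer Problem 1 for the following values of $n$.

**Corollary 1.** Let $n\ge4$.

(i) Suppose that $n$ is a power of two. The least integer $\kappa_0$ such that every $n$-vertex graph with $\kappa(\mathcal G)\ge\kappa_0$ admits a protocol aligning locally at every general position is $\log_2n+1$. Moreover, the sufficient condition $a(\mathcal G)>2$ cannot be weakened to $a(\mathcal G)\ge2$.

(ii) Suppose that $n-1$ is not a power of two. The least integer $m_0$ such that every $n$-vertex graph with at least $m_0$ links admits a protocol aligning locally at every infinitesimally bearing rigid general position is $h(n)+1$.

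In each case, the law (3) attains the threshold.

**Remark 2.** Suppose that agents 1 and 2 are neighbors and observe a landmark not collinear with them. The landmark term of [1] then adds the condition $Q_2=I$ to $\mathcal Z$. On an infinitesimally bearing rigid network, (2) has no nonzero solution with $x_1=x_2=0$, so $\mathbf I$ becomes isolated whatever the number of links. Corollary 1(ii) thus gives the exact worst-case cost of giving up that one landmark.

### C. Global alignment

**Theorem 4.**

(i) For every bipartite graph $\mathcal G$, there are two configurations of distinct points on a circle such that no protocol aligns almost globally at both.

(ii) There is an absolute constant $c_0>0$ with the following property. Let $\mathcal G$ be $d$-regular, with all adjacency eigenvalues except the largest having modulus at most $c_0d$. If no three agents are collinear, then $\mathcal Z=\{\mathbf I\}$, and the measurements determine all orientations uniquely.

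*Proof.* See Appendix F. ∎

Complete bipartite graphs with equal sides satisfy Theorem 1(b) for $n\ge6$. By (i), its conclusion therefore cannot be made almost global, even with $n^2/4$ links.

The nonbipartite Ramanujan graphs of [16], with a sufficiently large fixed degree, satisfy (ii) and have unbounded girth. Global uniqueness at all positions with no three agents collinear thus needs neither landmarks nor short cycles, and is possible with $O(n)$ links. Our constant $c_0$ is very small, and (ii) makes no claim about global convergence of (3).

## V. Example

We compute the case $n=4$ exactly; it is also used in Appendix E. Take $q_1=\mathbf i$ and $q_2=2\mathbf j$. Equation (4) gives
$$q_{\{1\},2}=\tfrac15(-8\mathbf i+6\mathbf j),\qquad q_{\{2\},1}=\tfrac15(-3\mathbf i-4\mathbf j).$$
By (5), the positions are
$$p_\emptyset=0,\qquad p_{\{1\}}=\frac{\mathbf i}{\lambda^2+1},\qquad p_{\{2\}}=\frac{2\mathbf j}{\lambda^2+4},$$
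$$p_{\{1,2\}}=\frac{(12-3\lambda^2)\mathbf i+(6\lambda^2-6)\mathbf j+12\lambda\mathbf k}{5(\lambda^2+1)(\lambda^2+4)}.$$
For every $\lambda$, the quadrilateral has right angles at $\emptyset$ and $\{1,2\}$, and angles $\arccos\frac45$ at the other two agents. At $\lambda=1$ its vertices are
$$0,\qquad\tfrac12\mathbf i,\qquad\tfrac25\mathbf j,\qquad\tfrac9{50}\mathbf i+\tfrac6{25}\mathbf k, \tag{7}$$
which are not coplanar.

In a larger hypercube, all the quadrilaterals deform simultaneously. For $n=1024$, Theorem 3 gives bearing rigid networks in general position with edge connectivity $10$ and $5120$ links, in which no two neighbors can determine their relative orientation. A leader-follower network on the same number of agents has $2045$ links.

## VI. Conclusion

We have found thresholds on edge connectivity, algebraic connectivity and the number of links above which direction-only alignment is locally possible at every general position without landmarks. The last threshold assumes infinitesimal bearing rigidity. A simple distributed law attains all three, and for the values of $n$ in Corollary 1, neither memory nor centralized computation improves them.

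Two questions are left open: the exact link threshold when $n-1$ is a power of two, and whether a static reciprocal law can converge almost globally on the expanders of Theorem 4(ii).

## Appendix

### A. Proof of Lemma 1

Separating even and odd integers gives
$$h(r)=h(\lfloor r/2\rfloor)+h(\lceil r/2\rceil)+\lfloor r/2\rfloor. \tag{8}$$
We first show, by induction on $u+v$, that
$$h(u)+h(v)+u\le h(u+v)\qquad\text{for }0\le u\le v. \tag{9}$$
The case $u=0$ is trivial, and the case $u=v$ is (8). If $1\le u<v$, apply the induction hypothesis to the ordered pairs $(\lfloor u/2\rfloor,\lceil v/2\rceil)$ and $(\lceil u/2\rceil,\lfloor v/2\rfloor)$. Their sums are the floor and the ceiling of $(u+v)/2$, in some order. Adding the two inequalities and using (8), we get
$$h(u)+h(v)+u-\lfloor u/2\rfloor-\lfloor v/2\rfloor\le h(u+v)-\lfloor(u+v)/2\rfloor,$$
which implies (9).

The function $\frac r2\log_2r$ also satisfies (9). Indeed, with $x=u/(u+v)\le\frac12$, the inequality reads $-x\log_2x-(1-x)\log_2(1-x)\ge2x$, and this follows from concavity.

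Now induct on $r$. If there are no edges, there is nothing to prove. Otherwise take a matching cut with sides of sizes $u\le v$. It has at most $u$ edges. Each side inherits the hypothesis, since a matching cut containing an edge of that side restricts to a matching cut of the side containing the same edge. Both bounds now follow from (9). ∎

### B. Proof of Lemma 2

Since $\dot b_{ij}^i=b_{ij}^i\times\omega_i$, we have $\dot\Phi=\sum_{i\ge2}e_i\cdot\omega_i$. Hence $V=\Phi+\frac12\sum_{i\ge2}\|\omega_i\|^2$ satisfies
$$\dot V=-k_\omega\sum_{i\ge2}\|\omega_i\|^2 .$$

Choose a small closed ball $B$ about $\mathbf I$ containing no other zero of $\Phi$. The function $\Phi$ is a polynomial on $SO(3)^{n-1}$. Its critical values form a semialgebraic subset of $\mathbb R$ of measure zero, so there are finitely many. Choose $\delta>0$ smaller than every positive critical value and smaller than $\min_{\partial B}\Phi$.

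The set $\{R\in B,\ V\le\delta\}$ is a compact, positively invariant neighborhood of $(\mathbf I,0)$, and $V$ is positive definite on it. This proves stability. By LaSalle's principle, every limit point of a trajectory in this set has $\omega=0$ and $e_i=0$ for $i\ge2$. It is thus a critical point of $\Phi$ with value at most $\delta$. That value must be zero, so $R=\mathbf I$. ∎

### C. Proof of Lemma 3

*Step 1: a complex curve.* For a unit vector $b\in\mathbb R^3$ and $z\ne0$, put
$$\sigma(b)=\begin{pmatrix}b_3&b_1-\mathrm ib_2\\ b_1+\mathrm ib_2&-b_3\end{pmatrix},\qquad D(b,z)=I_2+\frac{z-1}2\big(I_2+\sigma(b)\big).$$
The matrix $\sigma(b)$ has orthogonal eigenvectors $\xi^+(b),\xi^-(b)$ with eigenvalues $1,-1$. The matrix $D(b,z)$ multiplies them by $z$ and $1$, respectively. Since one eigenline determines the other, $\sigma(b)$ and $\sigma(b')$ share an eigenline only if $b'=\pm b$. Also, $D(-b,z)D(b,z)=zI_2$.

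Under the standard embedding $SO(3)\cong PSU(2)\subset PGL_2(\mathbb C)$, the rotation through $\theta$ about $b$ is the class of $D(b,e^{-\mathrm i\theta})$.

Let $X\subseteq(\mathbb C\setminus\{0\})^{\mathcal E}$ be the affine algebraic set defined by requiring that the ordered product of the matrices $D(b_{ij},z_{ij})$ around each cycle be scalar. For $Q\in\mathcal Z$, the rotation $Q_i^\top Q_j$ fixes $b_{ij}$, so it determines a number $z_{ij}=z_{ji}$. This gives a continuous map $\mathcal Z\to X$. It is injective because $\mathcal G$ is connected and $Q_1=I$, and it sends $\mathbf I$ to $\mathbf 1=(1,\dots,1)$.

Thus $\mathbf 1$ is not isolated in $X$. It lies on a component of positive dimension, and hence on an irreducible curve $\Gamma\subseteq X$. Let $L$ be the function field of $\Gamma$, and regard the $z_{ij}$ as elements of $L$. The cycle equations give elements $g_i\in PGL_2(L)$ with
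$$g_1=1,\qquad g_j=g_iD(b_{ij},z_{ij})\quad\text{for }ij\in\mathcal E. \tag{10}$$

Put $i$ and $j$ in the same class if $g_i=g_j$. A link $ij$ is external exactly when $z_{ij}\ne1$ in $L$. Since $\mathbf 1\in\Gamma$, this means that $z_{ij}$ is nonconstant. Some coordinate is nonconstant on $\Gamma$, so there are at least two classes.

*Step 2: a tree.* Let $K=\mathbb C((s))$ and $O=\mathbb C[[s]]$. A *lattice* is the $O$-span of a basis of $K^2$. Consider lattices up to multiplication by nonzero scalars, and join $[\Lambda]$ to $[\Lambda']$ if they have representatives with $s\Lambda\subsetneq\Lambda'\subsetneq\Lambda$. The resulting graph $\mathcal T$ is a tree, and $PGL_2(K)$ acts on it by automorphisms [17, Ch. II, §1].

Let $o=[O^2]$. Its neighbors correspond bijectively to the lines of $\mathbb C^2=O^2/sO^2$. For a unit vector $b$, the vertices
$$o_\nu(b)=[\,Os^\nu\xi^+(b)+O\xi^-(b)\,],\qquad\nu\in\mathbb Z,$$
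form a two-way infinite path $P(b)$ through $o$. We use two facts.

- If $z\in K$ has order $\nu$ in $s$, then $D(b,z)o=o_\nu(b)$.
- If $b'\ne\pm b$, then $P(b)$ and $P(b')$ meet only at $o$. Indeed, their neighbors of $o$ correspond to four distinct eigenlines, and $\mathcal T$ is a tree.

*Step 3: proof of (i).* Fix an external link $uv$. The nonconstant function $z_{uv}$ has a zero on the smooth projective model of $\Gamma$. Expansion in a local parameter $s$ at that zero embeds $L$ in $K$.

Assign to agent $i$ the vertex $w_i=g_io$ of $\mathcal T$, which depends only on its class. By (10), for every link $ij$, the path from $w_i$ to $w_j$ lies in $g_iP(b_{ij})$. Moreover, $w_u\ne w_v$, because $z_{uv}$ has positive order.

Choose a tree edge $\epsilon$ on the path from $w_u$ to $w_v$. Deleting it splits $\mathcal T$ into two components, and so defines a cut of $\mathcal G$ that contains $uv$. Its sides are unions of classes. A link $ij$ belongs to this cut exactly when the path from $w_i$ to $w_j$ contains $\epsilon$.

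Suppose that $ij$ and $i'j'$ belong to the cut and that $g_i=g_{i'}$. Then the tree edge $g_i^{-1}\epsilon$ lies in both $P(b_{ij})$ and $P(b_{i'j'})$. By Step 2, the two links are parallel.

*Step 4: proof of (ii).* This time take a local parameter $s$ at a point of the smooth model lying over $\mathbf 1$. For some $\nu\ge1$,
$$z_{ij}=1+\tau_{ij}s^\nu+(\text{higher-order terms}),$$
where the complex numbers $\tau_{ij}$ are not all zero. In each cycle equation, the traceless part of the coefficient of $s^\nu$ vanishes. This gives $\sum\tau_{ij}b_{ij}=0$ around each oriented cycle. Hence there are $x_i\in\mathbb C^3$ with $x_j-x_i=\tau_{ij}b_{ij}$ on every link.

The real and imaginary parts of $x$ solve (2). By rigidity, $\tau_{ij}=\gamma\|p_j-p_i\|$ for a single $\gamma\in\mathbb C$, and $\gamma\neq0$. Thus every $z_{ij}$ is nonconstant, and every link is external. ∎

### D. Proof of Lemma 5

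For $G=\sum_rg_r\lambda^r$, we have $(GF)(q)=\sum_rg_rF(q)q^r$. Writing $c=F(q)$, we obtain
$$(GF)(q)=\begin{cases}0,&c=0,\\ G(cqc^{-1})\,c,&c\ne0.\end{cases} \tag{11}$$
Division with remainder then shows that a polynomial vanishes at $q$ exactly when it is a left multiple of $\lambda-q$.

Let a bar denote conjugation of the coefficients. We prove by induction on $|S|$ that there is a monic $F_S$ of degree $|S|$ with two properties:

- $\bar F_SF_S=\prod_{l\in S}\chi_l$;
- the polynomials vanishing at $q_l$ for all $l\in S$ are exactly the left multiples of $F_S$.

The second property gives the asserted uniqueness. Start with $F_\emptyset=1$.

Let $k\notin S$. The quaternion zeros of $\chi_l$ are the quaternions with the same real part and norm as $q_l$. Since $\chi_l\neq\chi_k$, we have $\chi_l(q_k)\ne0$ for all $l\in S$. Therefore $(\bar F_SF_S)(q_k)\ne0$, and (11) gives $c=F_S(q_k)\ne0$.

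By (11) again, $GF_S$ vanishes at $q_k$ exactly when $G$ is a left multiple of $\lambda-cq_kc^{-1}$. Hence the polynomial in (4) has the second property for $S\cup\{k\}$. It has the first because $cq_kc^{-1}$ has the same real part and norm as $q_k$. ∎

### E. Proof of Lemma 6

Fix four distinct subsets of $\{1,\dots,N\}$, and let $\Delta$ be the signed volume of the corresponding points $p_S(1)$. By (4) and (5), $\Delta$ is a quotient of real polynomials in the coordinates of $q_1,\dots,q_N$, with a denominator that does not vanish on $\Omega$. We show that $\Delta$ is nonzero somewhere on $\Omega$.

*Case 1: the indicator vectors of the four sets are affinely independent in $\mathbb R^N$.* Choose $v_1,\dots,v_N\in\mathbb R^3$ such that the four points $\sum_{k\in S}v_k$ are not coplanar. Put
$$q_k=1+k+\varepsilon k^2v_k .$$
This tuple lies in $\Omega$ for all small $\varepsilon$, including $\varepsilon=0$, where all the polynomials $F_S$ are real. Hence
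$$U_S(1)=I+O(\varepsilon),\qquad y_{S,k}=\varepsilon k^2v_k+O(\varepsilon^2),\qquad\chi_k(1)=k^2+O(\varepsilon^2).$$
By (5), $p_S(1)=\varepsilon\sum_{k\in S}v_k+O(\varepsilon^2)$. Thus $\Delta\ne0$ for small $\varepsilon\neq0$.

*Case 2: the indicator vectors are affinely dependent.* No three vertices of a cube are collinear, so the four vectors span an affine plane. This plane projects injectively onto some two coordinates $k,l$. Therefore $S\cap\{k,l\}$ takes all four possible values on our four sets.

Take $q_k=\mathbf i$ and $q_l=2\mathbf j$. Let the remaining $q_r$ be distinct real numbers other than $1$. For these indices $y_{S,r}=0$, so (5) gives $p_S=p_{S\cap\{k,l\}}$. Our four points are then those in (7), and $\Delta\ne0$.

There are finitely many quadruples. Hence almost every tuple in $\Omega$ has no real entry and makes all their volumes nonzero. Fix such a tuple. Each volume is now a rational function of $\lambda$ that is nonzero at $\lambda=1$, so it has finitely many zeros. ∎

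### F. Proof of Theorem 4

(i) Let $A,B$ be the two vertex classes, with $1\in A$. Place the agents on the horizontal unit circle at distinct polar angles, with $\varphi_i\in(-\frac\pi4,\frac\pi4)$ on $A$, $\varphi_j\in(\frac{3\pi}4,\frac{5\pi}4)$ on $B$, and $\varphi_1=0$. Call this configuration $p$. Obtain $p'$ by replacing $\varphi_i$ with $-\varphi_i$ on $A$.

For $i\in A$ and $j\in B$, the polar angle of $b_{ij}$ is $\alpha=(\varphi_i+\varphi_j+\pi)/2$. The polar angle of $b'_{ij}$ is
$$\alpha-\varphi_i=\varphi_j+\pi-\alpha .$$
Let $Q_i$ be the rotation through $-\varphi_i$ about the vertical axis. Let $Q_j$ be the half-turn about the horizontal axis of polar angle $(\varphi_j+\pi)/2$. Then $b'_{ij}=Q_ib_{ij}=Q_jb_{ij}$, with $Q_1=I$ and $Q\ne\mathbf I$. By Lemma 4, $W(p)$ and $W(p')$ cannot both have full measure.

(ii) We use two published results.

- For finite multisets $U,V\subset\mathbb R^r$, there are submultisets $U',V'$ of relative size at least $2^{-r-1}$ such that the inner product is either nonnegative on all of $U'\times V'$ or negative on all of it [18].
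- Under the eigenvalue hypothesis, disjoint vertex sets satisfy $\big|e(A,B)-d|A||B|/n\big|\le c_0d\sqrt{|A||B|}$ (the expander mixing lemma [19]). In particular, two disjoint sets of more than $c_0n$ vertices each are joined by a link.

Set $\eta=2^{-109}$ and $c_0=\eta^2/10$. A graph with a link has an adjacency eigenvalue at most $-1$, so $n>d\ge1/c_0$. Hence $a(\mathcal G)\ge(1-c_0)d>2$.

Let $Q\in\mathcal Z$. For all pairs of agents, adjacent or not, put
$$f(i,j)=\|(Q_i-Q_j)(p_i-p_j)\|^2 .$$
This function vanishes on links.

First, if $f$ vanishes on all three pairs of distinct agents $i,j,k$, then $Q_i=Q_j=Q_k$ (cf. [7]). To see this, put $u=p_j-p_i$, $v=p_k-p_j$ and $w=p_i-p_k$. The vectors
$$u'=Q_iu=Q_ju,\qquad v'=Q_jv=Q_kv,\qquad w'=Q_kw=Q_iw$$
have the same Gram matrix as $u,v,w$, so their sum is zero. Therefore $Q_iv=-u'-w'=v'=Q_jv$. The rotations $Q_i$ and $Q_j$ agree on the independent vectors $u,v$, so they are equal. The same argument applies to $Q_j$ and $Q_k$.

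Next, each component of $Q_ip_i-Q_ip_j-Q_jp_i+Q_jp_j$ is a sum of $8$ products of a function of $i$ and a function of $j$. Its square is a sum of $36$ such products. Thus $-f(i,j)$ is the inner product of a vector depending on $i$ and a vector depending on $j$, both in $\mathbb R^{108}$. By [18], any two vertex sets have subsets of relative size at least $\eta$ between which $f$ is either identically zero or everywhere positive.

Group the agents by the value of $Q_i$, and suppose that every group has at most $2n/3$ members. Some union $A$ of groups then has size between $n/3$ and $2n/3$. Split its complement into sets $B,C$ of size at least $n/9$ each. Apply the preceding statement successively to the three pairs of sets. We obtain subsets $A',B',C'$, each of size at least $\eta^2n/9>c_0n$, with $f$ identically zero or everywhere positive between any two of them.

Any two of these subsets are joined by a link, so $f$ is zero between them. Choosing one agent from each gives three equal rotations. This is impossible, because $A$ is a union of groups.

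Hence some group $M$ has more than $2n/3$ members. An agent outside $M$ has at most one neighbor in $M$; otherwise its rotation would agree with that of $M$ on two independent directions. If the complement $M^c$ were nonempty, (1) would give
$$|M^c|\ge e(M,M^c)\ge a(\mathcal G)\,|M||M^c|/n>|M^c| .$$
Thus $M=\mathcal V$, and $Q=\mathbf I$.

Finally, suppose that rotations $\hat R_i$ satisfy $\hat R_1=I$ and $\hat R_ib_{ij}^i+\hat R_jb_{ji}^j=0$ on all links. Then $(\hat R_iR_i^\top)_i\in\mathcal Z$, so $\hat R_i=R_i$ for all $i$. These equations involve only the measurements, which therefore determine the orientations. ∎
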